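\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{mechanism}{Mechanism}
\newcommand{\UE}{\mathcal{UE}}

\title{Piecewise Uniform Cake Cutting:\\
A Short Proof of Non-Domination with Strategic Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Ianovski's theorem that, for piecewise uniform
preferences, no incentive compatible mechanism dominates the cake cutting
mechanism of Chen, Lai, Parkes and Procaccia in utilitarian efficiency. The
proof rests on one inequality, derived directly from the definition of their
mechanism, and one extremal choice. It also shows that an incentive compatible
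mechanism which is never less efficient than theirs on these preferences must
give every agent the same utility as theirs does.
\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{To Compare Two Mechanisms}

Some children like only the icing, some like only the cherries, and some will
eat anything. A host who wants the greatest total enjoyment should serve the
fussy children first, since a small slice goes a long way with them. Once the
children learn of this, all of them become fussy.

The host must therefore choose among rules that still work when the guests look
after themselves. One such rule may do better at this party and another at the
next, so a reasonable demand is that the chosen rule be \emph{undominated}:
a rival that beats it somewhere must lose to it somewhere else. The main theorem
of Ianovski \cite[Theorem 4]{Ian12} asserts this of the mechanism of
\cite{CLPP13}, when preferences are piecewise uniform and agents are strategic.

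\subsection{Outline of this Work}

Section \ref{def} fixes the model and Section \ref{lit} discusses earlier work.
The proof consists of Lemma \ref{price} in Section \ref{eff} and Theorem
\ref{main} in Section \ref{str}. Section \ref{con} concludes.

The proof does not use the appendices. Appendix \ref{gap} gives an example on
which the original argument breaks down, and Appendix \ref{nash} treats a
variant in which agents know one another's preferences.

\subsubsection{Our Contribution}

We prove the theorem for any number of agents with piecewise uniform
preferences, against any incentive compatible rival. The rival need not be fair
or Pareto efficient, and it may throw cake away or randomise.

The original argument passes through the equilibria of an auxiliary game, and
then widens the preferences of an agent who gains under the rival. We need no
game. We narrow the preferences of the agents who \emph{lose}, until each of
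them values only the portion that the mechanism of \cite{CLPP13} gave them. At
that point their losses outweigh all the gains.

\section{A Framework for Comparing Mechanisms}\label{def}

\subsection{Situations and Allocations}

The cake is $[0,1]$. The subsets we consider are finite unions of intervals, and
we ignore boundary points. We write $|X|$ for length and $\#S$ for cardinality.

A \emph{situation} is a tuple $P=(P_1,\dots,P_n)$ of sets of positive length,
where $P_i$ is the cake that agent $i$ values. As in \cite{Ian12} we take their
endpoints to be rational, though the proof is the same for real endpoints. An
\emph{allocation} is a tuple $B=(B_1,\dots,B_n)$ of disjoint \emph{portions},
which need not cover the cake. The utility of agent $i$ is
$|B_i\cap P_i|/|P_i|$, and the \emph{utilitarian efficiency} of $B$ is
\[
\UE_P(B)=\sum_{i=1}^n\frac{|B_i\cap P_i|}{|P_i|}.
\]

\subsection{Mechanisms}

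We write $M(P)=(M_1(P),\dots,M_n(P))$ for the allocation that results when
agents with preferences $P$ take part in a mechanism $M$. The letter $C$ is
reserved for the following one.

\begin{mechanism}[\cite{CLPP13}]\label{chen}
Proceed in rounds until every agent is served. For a non-empty set $S$ of
unserved agents, let $D(S)$ be the unallocated cake valued by some member of
$S$. Choose an $S$ minimising $|D(S)|/\#S$, breaking ties in any way. Serve the
members of $S$ by dividing all of $D(S)$ among them in portions of equal length,
each receiving only cake that they value.
\end{mechanism}

The division in each round is constructed in \cite{CLPP13} from a maximum flow.
Rational data admit a rational flow, so we take the portions to have rational
endpoints. Beyond the fact that $C$ is well defined, we assume nothing about it.

\subsection{Behavioural Assumptions}

A strategic agent can always behave as they would have done with different
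preferences. Doing so therefore cannot improve on what they actually receive.
This is the premise of the proof in \cite{Ian12}, and we need it only for agents
who pretend to value less.

\begin{definition}
$M$ is \emph{incentive compatible} if, whenever the situation $Q'$ is obtained
from $Q$ by replacing a single $Q_j$ with a subset of it,
\begin{align}\label{ic}
|M_j(Q')\cap Q_j|\leq|M_j(Q)\cap Q_j|.
\end{align}
\end{definition}

Every truthful mechanism satisfies \eqref{ic}, as does the outcome of any game
played in dominant strategies or in an ex post equilibrium. Some such assumption
is necessary. With sincere agents we could always pick the utilitarian optimum,
which in the situation $([0,0.6],[0,1])$ has efficiency $7/5$ against $4/3$ for
$C$.

\section{Literature Review}\label{lit}

Chen, Lai, Parkes and Procaccia \cite{CLPP13} introduced Mechanism \ref{chen}
and showed it to be truthful, envy free and Pareto efficient. Ianovski
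\cite{Ian12} approaches its non-domination by defining the Length Game,
characterising its equilibria, proving them Pareto efficient and identifying the
output of $C$ as one of them. A case analysis then produces a situation in which
the rival is supposed to lose. This last step has a gap, as the rival can still
win there (Appendix \ref{gap}). We know of no other proof of the theorem.

Aziz and Ye \cite{AY14} showed that $C$ computes a market equilibrium, and so
maximises the product of the utilities. Our Lemma \ref{price} is the first order
condition for that maximum, familiar from Eisenberg and Gale \cite{EG59} and, as
proportional fairness, from Kelly \cite{Kel97}. Its first step, that portions do
not shrink from round to round, is already used in \cite{CLPP13} and
\cite{Ian12}. We claim no novelty for the lemma, but prove it from scratch.

The argument closest to ours is that of Maya and Nisan \cite[Theorem 8]{MN12}.
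To bound the efficiency of truthful mechanisms for two agents, they shrink the
demand of the agent with the smaller portion and note that this agent cannot
then receive more. Changing preferences one agent at a time is a standard device
in the study of strategy-proofness; see for instance \cite{Chi94}. Brandl,
Suksompong and Teh \cite{BST26} also narrow preferences towards allocated
bundles, in characterising the analogous rule for indivisible goods. They assume
as an axiom that such narrowing leaves the allocation unchanged, which we do not
assume of the rival.

\section{Efficiency of Allocations}\label{eff}

Suppose that each portion handed out by $C$ costs one dollar, spread evenly over
its length. The cake then costs $n$ dollars in total, and it turns out that
every agent is buying the cheapest cake that they value.

\begin{lemma}\label{price}
Let $A=C(P)$ and $a_i=|A_i|$. Then every $a_i$ is positive, and every allocation
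$B$ satisfies
\begin{align}\label{budget}
\sum_{i=1}^n\frac{|B_i\cap P_i|}{a_i}\leq n.
\end{align}
\end{lemma}

\begin{proof}
Let $S$ and then $T$ be served in consecutive rounds, with portions of length
$s$ and $t$. When $S$ was chosen, $S\cup T$ was a candidate with ratio
$(s\,\#S+t\,\#T)/(\#S+\#T)$, so $t\geq s$. Thus the lengths never decrease, and
they start out positive because every $|P_i|$ is.

By the end of the round that serves $i$, all of $P_i$ has been allocated. Hence
$P_i$ is covered by portions $A_j$ with $a_j\leq a_i$. As the $B_i$ are
disjoint,
\[
\sum_i\frac{|B_i\cap P_i|}{a_i}
\leq\sum_i\sum_j\frac{|B_i\cap A_j|}{a_j}
\leq\sum_j\frac{|A_j|}{a_j}=n.\qedhere
\]
\end{proof}

\section{Strategic Cake Cutting}\label{str}

\begin{theorem}\label{main}
Let $M$ be incentive compatible. Suppose that in some piecewise uniform
situation $P$ we have $\UE_P(M(P))>\UE_P(C(P))$, or merely that $M(P)$ and
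$C(P)$ give some agent different utilities. Then there is a piecewise uniform
situation $Q$ with $\UE_Q(M(Q))<\UE_Q(C(Q))$.
\end{theorem}

\begin{proof}
Let $A=C(P)$ and $a_i=|A_i|$. Consider the situations $Q$ in which each $Q_i$ is
either $P_i$ or $A_i$, so that $A_i\subseteq Q_i\subseteq P_i$. Call $j$ a
\emph{loser} in $Q$ if $|M_j(Q)\cap Q_j|<a_j$. There is a loser in $P$, for
otherwise with $B=M(P)$ every term of \eqref{budget} would be at least $1$, and
some term greater. Among these situations, choose a $Q$ that has a loser and,
subject to this, has $Q_i=A_i$ for as many $i$ as possible.

\emph{Every loser $j$ in $Q$ has $Q_j=A_j$.} If not, replace $Q_j$ with $A_j$ to
obtain $Q'$. By \eqref{ic},
\[
|M_j(Q')\cap A_j|\leq|M_j(Q')\cap Q_j|\leq|M_j(Q)\cap Q_j|<a_j,
\]
so $j$ is a loser in $Q'$, contrary to the choice of $Q$.

\emph{The lengths $c_i=|C_i(Q)|$ equal $a_i$.} Apply Lemma \ref{price} in
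situation $P$ to the allocation $C(Q)$, and in situation $Q$ to the allocation
$A$. This gives $\sum c_i/a_i\leq n$ and $\sum a_i/c_i\leq n$. Since $x+1/x>2$
for positive $x\neq1$, adding the two forces $c_i=a_i$ for all $i$.

\emph{$M$ is less efficient than $C$ in $Q$.} With $b_i=|M_i(Q)\cap Q_i|$ we now
have
\[
\UE_Q(M(Q))-\UE_Q(C(Q))=\sum_i\frac{b_i-a_i}{|Q_i|}.
\]
There is a loser, so if no term is positive we are done. Otherwise, replace each
denominator $|Q_i|$ with $a_i$. The negative terms belong to losers, and do not
change. The positive terms strictly increase, as for them $a_i<b_i\leq|Q_i|$.
Therefore
\[
\sum_i\frac{b_i-a_i}{|Q_i|}<\sum_i\frac{b_i}{a_i}-n\leq0,
\]
where the last step is \eqref{budget} for the allocation $B_i=M_i(Q)\cap Q_i$.
\end{proof}

If $M$ is randomised and satisfies \eqref{ic} in expectation, read every length
involving $M$ as an expected length. Inequality \eqref{budget} survives taking
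expectations, so the same proof gives the theorem for expected utilities and
expected efficiency.

\section{Conclusion}\label{con}

Utilitarian efficiency weighs the cake of agent $i$ by $1/|P_i|$, while Lemma
\ref{price} says that $C$ is optimal for the weights $1/|A_i|$. Incentive
compatibility lets us move to a situation where the two weights agree for every
loser, and the theorem follows. It follows as well that, for piecewise uniform
preferences, an incentive compatible mechanism that is never less efficient than
$C$ gives every agent the same utility as $C$ in every situation.

\appendix

\section{Widening Versus Narrowing}\label{gap}

Case one of the proof in \cite{Ian12} takes an agent $i$ who gains under the
rival and replaces $P_i$ with $[0,1]$. Provided every agent $j$ who loses has
$|P_j|<1$, it concludes that the rival's allocation is now less efficient than
that of $C$. This can fail.

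\begin{example}
Let $M$ always return $B=([0,0.26],[0.26,0.5],[0.5,1])$. It ignores the agents,
and so is truthful. Let
\[
P=([0,0.26],[0.23,0.5],[0.5,1]).
\]
Here $C$ serves $\{1,2\}$ first, and we may take
$C(P)=([0,0.25],[0.25,0.5],[0.5,1])$. Only agent 1 gains under $M$, only agent 2
loses, and $M$ is ahead by $1/26-1/27$.

Now widen $P_1$ to $[0,1]$. Then $C$ serves agent 2 first and allocates the
lengths $(0.365,0.27,0.365)$, for an efficiency of $0.365+1+0.73=2.095$. The
efficiency of $B$ is $0.26+8/9+1>2.14$, so $M$ is still ahead.

Our proof instead narrows $P_2$ to $[0.25,0.5]$, leaving $P_1$ alone. There $M$
falls behind by $1/25-1/26$.
\end{example}

\section{Agents with Complete Information}\label{nash}

If agents know one another's preferences and play a Nash equilibrium, a change
in one agent's preferences may change everyone's strategy, and \eqref{ic} need
not hold. For pure equilibria there is still an analogue of Theorem \ref{main}.
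It produces one inferior equilibrium, and says nothing about the others. Its
first step is Maskin's monotonicity argument \cite{Mas99}. In this appendix
situations may have real endpoints.

\begin{proposition}
In a game whose outcomes are allocations, let $\sigma$ be a pure Nash
equilibrium in situation $P$, whose outcome $B$ has $\UE_P(B)>\UE_P(C(P))$. Then
$\sigma$ is also an equilibrium in some situation $Q$ with
$\UE_Q(B)<\UE_Q(C(Q))$.
\end{proposition}

\begin{proof}
Put $E_i=B_i\cap P_i$, $e_i=|E_i|$ and $a_i=|C_i(P)|$. If
$E_i\subseteq Q_i\subseteq P_i$ for all $i$, then $\sigma$ is an equilibrium in
$Q$: agent $i$ still receives valued cake of length $e_i$, and no deviation
yields more valued cake than it did before. We take $Q_i=E_i$ unless stated
otherwise. Note that $C$ gives each agent all the cake that they alone value.

Case one: $Z=\{j:e_j=0\}$ is non-empty. For $j\in Z$ let $Q_j\subseteq P_j$ be
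an interval of length $\epsilon$, so that $\UE_Q(B)=n-\#Z$. Under $C(Q)$ each
$k\notin Z$ has utility at least $1-n\epsilon/e_k$. Each $j\in Z$ has utility at
least $1/n$, by Lemma \ref{price} in situation $Q$ applied to the allocation
that gives $j$ everything. A small enough $\epsilon$ therefore suffices.

Case two: all $e_i>0$. We have $\sum e_i/a_i\leq n$ and $e_i\neq a_i$ for some
$i$, so $\sum a_i/e_i>n$. If every $P_j$ were covered by sets $E_k$ with
$e_k\leq e_j$, the calculation in Lemma \ref{price} would give
$\sum a_i/e_i\leq n$. So some $P_j$ contains an interval $I$ of positive length
that either misses every $E_k$, or lies in an $E_k$ with $e_k>e_j$. In the
latter event shorten $I$ until $e_j+|I|<e_k-|I|$. Put $Q_j=E_j\cup I$, so that
\[
\UE_Q(B)=n-\frac{|I|}{e_j+|I|}.
\]
If $I$ misses every $E_k$, then $\UE_Q(C(Q))=n$. Otherwise
$|C_k(Q)|\geq e_k-|I|>|C_j(Q)|$. By the proof of Lemma \ref{price}, $Q_j$ is
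covered by portions no longer than $C_j(Q)$, so none of $I$ goes to $k$. Hence
$j$ receives all of $I$, and $\UE_Q(C(Q))=n-|I|/e_k>\UE_Q(B)$.
\end{proof}

\end{document}
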